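# Amortized Self-Correction in Distribution-Free Fourier Sparsity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution-free tester decides whether a function has a property or is δ-far from it under an unknown input distribution. The standard design, recently applied to Fourier sparsity by Ghosh and Roy, self-corrects the function separately at each of about $1/\delta$ samples. A single correction of an $s$-Fourier-sparse function needs $\Omega(s)$ queries. We ask whether this price must be paid for every sample.

We show that it need not. We give a two-round tester that makes $\widetilde O(s^{5/3}+s^{2/3}/\delta)$ queries for Boolean functions, and $\widetilde O(s^2+s^{4/5}/\delta)$ queries for $[-1,1]$-valued functions at constant accuracy. Some polynomial price per sample is unavoidable: in high dimension and for $\delta\le 1/(10\sqrt s)$, even adaptive testers need $\Omega(s^{1/4}/(\delta\log^2(1/\delta)))$ queries and samples. For degree-$d$ polynomials over $\mathbb F_2$, by contrast, almost no amortization is possible. There we prove an $\Omega(2^d/(d^3\delta))$ lower bound in high dimension, which is optimal up to the factor $d^3$.

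## 1 Introduction

Many functions studied in learning theory, such as shallow decision trees and cut functions, have few nonzero Fourier coefficients. A function $f:\mathbb F_2^n\to\mathbb R$ is *$s$-Fourier-sparse* if its expansion

$$f(x)=\sum_{\alpha\in\mathbb F_2^n}\widehat f(\alpha)(-1)^{\langle\alpha,x\rangle}$$

has at most $s$ nonzero terms. Learning such a function takes a number of queries that grows with $n$. Testing whether a function is of this form does not.

Under the uniform distribution, Gopalan et al. [2011] showed this for Boolean functions in Hamming distance. Yaroslavtsev and Zhou [2020] and Ghosh and Roy [2025] obtained bounds nearly linear in $s$ in Euclidean distance. Ghosh and Roy [2026] then studied the distribution-free model [Goldreich et al., 1998], in which distance is measured under an unknown distribution $D$. For real functions of unit norm, they gave a nonadaptive tester with $\widetilde O(s^4/(\delta^4\varepsilon^8))$ queries. Their guiding question was how much more this model costs than the uniform one.

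Their tester follows the scheme of Halevy and Kushilevitz [2007]. It first checks that $f$ is close to a sparse function $g$ under the uniform distribution. It then computes $g$ by self-correction at $O(1/\delta)$ samples from $D$ and compares the results with $f$. With the best correctors, this scheme spends about $s$ queries per sample (see Lemma 1).

A single correction cannot be cheaper. It takes $\Omega(s)$ queries to tell the zero function, corrupted at $z$, from the indicator of a random affine subspace of codimension $\lfloor\log s\rfloor$ through $z$.

Under the uniform distribution, the size parameter and $1/\delta$ often contribute additively. Degree-$d$ polynomials over $\mathbb F_2$ are testable with $O(2^d+1/\delta)$ queries [Bhattacharyya et al., 2010], and Bshouty and Haddad [2026] show that several other classes are testable with $O(1/\delta)$ queries once δ is small. The cost of the distribution-free model therefore depends on whether self-correction can be amortized over the samples. That is the question we study.

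### 1.1 (ε, δ)-Distribution-Free s-Fourier Sparsity Tester

**Input:** Exact oracle access to $f:\mathbb F_2^n\to\mathbb R$, and samples from an unknown distribution $D$.

**Goal:** With probability at least $2/3$, accept in the first case below and reject in the second.

- **(YES)** $f$ is $s$-Fourier-sparse.
- **(NO)** Every $s$-Fourier-sparse $g$ satisfies $\Pr_{x\sim D}[|f(x)-g(x)|>\varepsilon]>\delta$.

A function is *Boolean* if it takes values in $\{-1,1\}$. Boolean functions have unit norm, so they are valid inputs in the formulation of Ghosh and Roy [2026].

### 1.2 Our Contribution

Our main result makes the cost per sample polynomially smaller than the cost of one correction. Here $\widetilde O$ hides powers of $\log(s/(\varepsilon\delta))$.

**Theorem 1 (Main Theorem).** *Let $s\ge2$ and $\varepsilon,\delta\in(0,1)$. There is a distribution-free $s$-Fourier sparsity tester that draws $O(1/\delta)$ samples and makes, in two rounds,*

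- *$\widetilde O(s^{5/3}+s^{2/3}/\delta)$ queries if $f$ is Boolean;*
- *$\widetilde O\big(s^2+s^{4/5}\varepsilon^{-6/5}(s+1/\delta)\big)$ queries if $f$ takes values in $[-1,1]$.*

The cost per sample cannot be made subpolynomial in $s$.

**Theorem 2.** *Let $s$ be sufficiently large, $\varepsilon<1$, $\delta\le1/(10\sqrt s)$ and $n\ge3s/\delta$. Every distribution-free $s$-Fourier sparsity tester uses*

$$\Omega\left(\frac{s^{1/4}}{\delta\log^2(1/\delta)}\right)$$

*queries and samples in total. This holds for adaptive testers with two-sided error, even on Boolean inputs.*

Under the uniform distribution, $\widetilde O(s^{3/2})+O(1/\delta)$ queries suffice for Boolean inputs (Remark 1). Theorem 2 thus separates the two models by a power of $s$, for example at $\delta=s^{-2}$.

Sparse Boolean functions have $\mathbb F_2$-degree at most $\log s$, so one might try to derive Theorem 1 from a better low-degree tester. Our third result shows that no such tester exists.

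**Theorem 3.** *Let $d\ge1$ and $\delta\le1/8$, and let $n$ be sufficiently large in terms of $d$ and δ. Distribution-free testing of whether $f:\mathbb F_2^n\to\mathbb F_2$ has degree at most $d$, in Hamming distance, requires $\Omega(2^d/(d^3\delta))$ queries and samples in total. This holds for adaptive testers with two-sided error.*

The Halevy–Kushilevitz scheme gives $O(2^d/\delta)$ when combined with the tester of Bhattacharyya et al. and the usual $2^{d+1}$-query corrector. So Theorem 3 is tight up to the factor $d^3$.

### 1.3 Organization

Section 2 collects the known results we use, and Section 3 outlines the proofs. Sections 4, 5 and 6 prove Theorems 1, 2 and 3. The proofs of Lemmas 1–3 are in the appendix.

## 2 Background

Write $\chi_\alpha(x)=(-1)^{\langle\alpha,x\rangle}$ and $\operatorname{spec}(g)=\{\alpha:\widehat g(\alpha)\neq0\}$. The *Fourier dimension* of $g$ is the dimension of the span of its spectrum. The *translates* of $g$ are the functions $g_z(w)=g(z+w)$. Norms and densities refer to the uniform distribution, and logarithms are binary.

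**Fact 1** [Blum et al., 1993]. *Let Φ map $\mathbb F_2^n$ to an abelian group. If $\Pr_{x,y}[\Phi(x+y)\ne\Phi(x)\Phi(y)]\le1/20$, then Φ agrees with a homomorphism on at least $9/10$ of the points.*

**Fact 2** [Haviv and Regev, 2017]. *For $s\ge 2$ there is a set $T\subseteq\mathbb F_2^h$ of size $O(sh\log^2s)$ on which no nonzero $2s$-Fourier-sparse function vanishes identically.*

**Fact 3** [Bernasconi and Codenotti, 1999]. *For $s\ge2$, an $s$-Fourier-sparse Boolean function equals $(-1)^P$ for a polynomial $P$ over $\mathbb F_2$ of degree at most $\log s$.*

**Fact 4** [Chattopadhyay et al., 2019]. *If $g=(-1)^P$ and $B$ is a linearly independent set of frequencies, then $\sum_{\beta\in B}|\widehat g(\beta)|=O(\deg P)$.*

Fact 4 is usually stated for the standard basis. The general form follows by a linear change of variables.

**Fact 5** [Kalyanasundaram and Schnitger, 1992]. *Deciding whether two subsets of $[k]$ are disjoint, with public coins and error at most $0.4$, takes $\Omega(k)$ bits of communication.*

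## 3 Proof Sketch

**The tester.** In the first round we learn $g$ as a function of its relevant linear forms, without identifying those forms. For a sample $z$, the function $g_z$ is then an unknown translate of a known function.

We first find this translate approximately. A Boolean function has only $\exp(\widetilde O(\sqrt{\gamma s}))$ translates within distance γ, so $\widetilde O(\sqrt{s/\gamma})$ random queries give a γ-approximation. We then apply a linear self-corrector to the difference between $g_z$ and the approximation. This has variance $O(\gamma s)$ instead of $O(s)$. The two costs balance at $\gamma=s^{-1/3}$.

**The lower bound for sparsity.** Showing that each sample is hard to correct would not suffice, because one random check might verify many samples together. We therefore reduce from disjointness, following the method of Blais et al. [2012]. The hard function reads two tables at a hidden address and outputs 1 if both entries vanish. Each player holds one table and speaks only when an entry vanishes unexpectedly. This happens about once every $s^{1/4}$ queries.

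**The lower bound for polynomials.** A tester can detect an error at a sample only if that sample lies in a linear dependency among its queries. We show that a set in which every point lies in such a dependency has $\Omega(2^d/d^3)$ points per dimension.

## 4 The Algorithm

The first tool gives exact but expensive access to a sparse function. It combines Fact 1 with the coset hashing used by Gopalan et al. [2011] and Ghosh and Roy [2026].

**Lemma 1.** *There is a nonadaptive procedure with $\widetilde O(s)$ queries to $f:\mathbb F_2^n\to\mathbb R$ that either rejects or outputs reals $c_1,\dots,c_{s'}$ with $s'\le s$. Each of the following holds with probability at least $0.99$.*

- ***(Soundness.)*** *Either it rejects, or it determines a homomorphism $\Psi:\mathbb F_2^n\to\{-1,1\}^{s'}$. At any given point, Ψ can be evaluated with error probability β using $\widetilde O(s\log(1/\beta))$ nonadaptive queries.*
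- ***(Completeness.)*** *If $f$ is $s$-Fourier-sparse, it does not reject, and $\sum_jc_j\Psi_j$ is the Fourier expansion of $f$.*

The second tool counts translates. Its first assertion is due to Sanyal [2019].

**Lemma 2.** *Let $g$ be Boolean and $s$-Fourier-sparse. Its Fourier dimension is $O(\sqrt s\log s)$. At most $\exp(O(\sqrt{\gamma s}\log^2s))$ distinct translates $g_v$ satisfy $\Pr[g_v\ne g]\le\gamma$.*

The third tool finds an unknown translate approximately.

**Lemma 3.** *Let $g$ be a known $s$-Fourier-sparse function and let $z$ be unknown. From the values of $g_z$ at $m_1$ independent uniform points one can compute a function $h$ with $\operatorname{spec}(h)\subseteq\operatorname{spec}(g)$ such that $\|g_z-h\|_2^2\le8\gamma$ with probability $0.95$. Here*

- *$m_1=O(\sqrt{s/\gamma}\log^2s)$ if $g$ is Boolean and $1/s\le\gamma\le1$;*
- *$m_1=O(\sqrt s\,\gamma^{-3/2}\log s)$ if $|g|\le1$ and $0<\gamma\le1$.*

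We can now state the corrector. Assume $g\neq0$, since otherwise there is nothing to compute. Put $\sigma=|\operatorname{spec}(g)|$ and $K=\sum_{\alpha\in\operatorname{spec}(g)}\chi_\alpha$. By Parseval's identity, $K^2/\sigma$ is a probability density. It is bounded by $s$.

> **Algorithm 1: CORRECT**
>
> **Input:** A description of $g$; oracle access to $g_z$; accuracy ε.
>
> 1. Set $\gamma=s^{-1/3}$ in the Boolean case and $\gamma=\varepsilon^{4/5}s^{-1/5}$ in the bounded case.
> 2. Compute $h$ by Lemma 3.
> 3. Draw $m_2=\lceil1440\gamma s/\varepsilon^2\rceil$ independent points $w$ with density $K^2/\sigma$.
> 4. Return $h(0)$ plus the average of $\sigma\,(g_z(w)-h(w))/K(w)$ over these points.

**Lemma 4.** *CORRECT returns $g(z)$ to within $\varepsilon/3$ with probability at least $0.9$. Its queries are nonadaptive, and each has density at most $s$. Their number $m$ is $\widetilde O(s^{2/3})$ for Boolean $g$ and $\varepsilon=1$, and $\widetilde O(s^{4/5}\varepsilon^{-6/5})$ for $|g|\le1$.*

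*Proof.* Let $\Delta=g_z-h$ and $X=\sigma\Delta(w)/K(w)$. The spectrum of Δ lies in that of $g$, so

$$\mathbb E X=\langle K,\Delta\rangle=\sum_\alpha\widehat\Delta(\alpha)=\Delta(0),\qquad \mathbb E X^2\le\sigma\|\Delta\|_2^2.$$

With probability $0.95$ the last quantity is at most $8\gamma s$. In that case Chebyshev's inequality bounds the probability of an error above $\varepsilon/3$ by $0.05$. Substituting γ into $m=m_1+m_2$ gives the query bounds. ∎

### 4.1 Proof of Theorem 1

For Boolean inputs, set $\varepsilon=1$ and let $d_0$ be the dimension bound of Lemma 2. For bounded inputs, let $d_0=s$. Put $r=\Theta(\log(2/\delta))$ with a large constant, and $\eta=1/(100smr)$.

> **Algorithm 2: DISTRIBUTION-FREE TESTER**
>
> 1. Run Lemma 1, and write $g=\sum_jc_j\Psi_j$.
> 2. Evaluate Ψ at $d_0+10$ uniform points, and let Γ be the group that the values generate. Reject if $\dim\Gamma>d_0$. Reject if the function $\bar g(\psi)=\sum_jc_j\psi_j$ on Γ is not Boolean (respectively, not bounded by 1).
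> 3. Let $e=\lceil\log(100/\eta)\rceil$, and evaluate Ψ at uniform points $x_0,\dots,x_e$. Reject if $f\ne g$ anywhere on $x_0+\operatorname{span}(x_1,\dots,x_e)$.
> 4. From the points of Step 2, build a homomorphism $\iota:\Gamma\to\mathbb F_2^n$ with $\Psi\circ\iota=\mathrm{id}$. Evaluate Ψ at one more uniform point $x$, and set $\kappa=x+\iota(\Psi(x))$.
> 5. Draw $\lceil5/\delta\rceil$ samples from $D$. For each sample $z$, run CORRECT $r$ times for $\bar g$, answering a query $\psi\in\Gamma$ by $f(z+\kappa+\iota(\psi))$. Reject if the median output differs from $f(z)$ by more than $\varepsilon/2$.
> 6. Accept.

Choose β so that all evaluations of Ψ are correct with probability $0.99$. Except with probability $2^{-9}$, Step 2 either finds more than $d_0$ independent values or finds the whole image of Ψ. In the second case $g=\bar g\circ\Psi$, and κ is uniform in $\ker\Psi$. Below we assume these events and those of Lemma 1.

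**Completeness.** If $f$ is sparse then $g=f$, so Steps 2 and 3 do not reject. In Step 5, CORRECT sees exactly the translate of $\bar g$ by $\Psi(z)$. By Lemma 4 and the choice of $r$, all medians are accurate with probability $0.99$.

**Soundness.** Suppose that $f$ is a NO instance and passes Step 2. The $2^e$ points of Step 3 are uniform and pairwise independent. If $f\ne g$ on more than an η fraction of $\mathbb F_2^n$, then Step 3 rejects with probability $0.99$ by Chebyshev's inequality. So assume otherwise.

The function $g$ is $s$-sparse. With probability $0.99$, some sample $z$ therefore satisfies $|f(z)-g(z)|>\varepsilon$. This remains true for Boolean inputs with $\varepsilon=1$, since then $g$ is Boolean and every disagreement has size 2.

Consider the first such sample. Each of its $mr$ correction queries has density at most $s$ on $\mathbb F_2^n$, because κ is uniform in the kernel and independent of ψ. So all of them return the value of $g$, except with probability $mrs\eta=0.01$. On the values of $g$, the median is within $\varepsilon/3$ of $g(z)$ with probability $0.99$, and the tester then rejects.

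In both cases the failure probabilities sum to less than $1/3$.

**Query complexity.** The queries of Steps 1–4 depend on no answers, and form the first round. Step 5 is the second round. The total is $\widetilde O(sd_0+sm+m/\delta)$, which gives both bounds. ∎

**Remark 1.** Steps 1–3 with $\eta=\delta$ form a tester for the uniform distribution. On Boolean inputs it makes $\widetilde O(s^{3/2})+O(1/\delta)$ queries.

## 5 The Lower Bound for Fourier Sparsity

Suppose a tester uses $q$ queries and samples, where reading the label of a sample counts as a query. We may assume $22\le q\le s/\delta$. We describe $\{0,1\}$-valued functions $f$, and the tester receives $1-2f$.

### 5.1 The Instances

Let $N$ be the largest power of two with $N^4\le s$, and let $\Sigma=\mathbb F_2^{\log N}$. A *key* is a triple $y=(j,u,v)$ consisting of an *address* $j\in\Sigma$ and two *tables* $u,v:\Sigma\to\Sigma$. We call the positions of a table *blocks*. On the vector space $Y$ of keys, define

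$$G(j,u,v)=\mathbf 1[u(j)=v(j)=0].$$

This is a sum of $N$ indicators of affine subspaces of codimension $3\log N$. Hence $G$ and $1-2G$ are $N^4$-sparse.

The domain is $Y\times\mathbb F_2^{q+10}$, of dimension $n_0\le3s/\delta$. Larger dimensions are handled by adding dummy variables, which $D$ sets to zero. Choose a uniform linear map $A:\mathbb F_2^{q+10}\to Y$. The key of a point $(w,\xi)$ is $w+A\xi$, and $g(x)$ is the value of $G$ at the key of $x$.

For $a,b\in\{0,1\}$, define a distribution $D_{ab}$ as follows. Draw a uniform key, set $u(j)=0$ if $a=1$, and set $v(j)=0$ if $b=1$. Then output a uniform point with that key. Thus $D_{00}$ is uniform, and $D_{11}$ is uniform on $g^{-1}(1)$.

Let $M=C(sn_0+q^2)$ for a large integer constant $C$. Let τ be the least integer with $(\tau-1)!\ge10^4q^3M$, so that $\tau=O(\log(1/\delta))$. We assume $N\ge100\tau$, since otherwise the theorem follows from the standard $\Omega(1/\delta)$ bound.

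Two points are *close* if their tables $u$ agree in at least τ blocks. A table that is uniform apart from at most one block agrees with a fixed table in τ or more blocks with probability at most

$$\binom N{\tau-1}N^{-(\tau-1)}\le\frac1{(\tau-1)!}.\tag{1}$$

Let $k=\lfloor1/(8\delta)\rfloor$. Given disjointness inputs of length $k$, pad them with zeros to obtain $a,b\in\{0,1\}^{2k}$. Let $\mathcal B$ be a list of $M$ independent draws from $D_{11}$. The instance is as follows.

- To sample from $D$, choose $i\in[2k]$ uniformly, and call $(a_i,b_i)$ the *type* of the sample. If the type is $(1,1)$, output a uniform member of $\mathcal B$. Otherwise draw from $D_{a_ib_i}$.
- If the inputs are disjoint, let $f=g$. Otherwise let $f=0$ at all points close to a member of $\mathcal B$, and $f=g$ elsewhere.

Disjoint inputs give a YES instance.

**Claim 1.** *Intersecting inputs give a NO instance with probability $0.99$.*

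*Proof.* The sets $\{h<0\}$, for $s$-sparse real $h$, form a union of at most $2^{sn_0}$ classes of halfspaces in $s$ variables. Their VC dimension is therefore $O(sn_0)$. By uniform convergence [Vapnik and Chervonenkis, 1971], with probability $0.99$ each of these sets has the same measure under $\mathcal B$ as under $D_{11}$, up to $0.1$.

Suppose $h<0$ on at least half of $D_{11}$. Then $h<0$ on a $0.4$ fraction of $\mathcal B$, where $1-2f=1$. These points have $D$-mass at least $0.4/(2k)>\delta$.

Otherwise $h\ge0$ on half of $D_{11}$. By (1), $1-2f=-1$ on at least $0.9$ of $D_{11}$. Half of $D$ is uniform, so the points where both hold have $D$-mass at least $0.2/N^2>\delta$.

In both cases $|1-2f-h|\ge1>\varepsilon$ on these points. ∎

### 5.2 The Protocol

We first describe the tester's view by revealing $A$ lazily. With probability at least $0.98$, no member of $\mathcal B$ is drawn twice, and the ξ-part of each sample lies outside the span of the earlier ξ-parts. Up to this error, each sample is a uniform point that is independent of its key.

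A query whose ξ-part lies outside that span has a uniform key, and we treat it as a sample of type $(0,0)$. Reserve $q$ indices for true samples and $q$ for such queries. There are then independent keys $y_t=(j_t,u_t,v_t)$ for $t\in[2q]$, and every query has key

$$w+\sum_{t\in S}y_t,$$

where $w=(w_0,w^A,w^B)\in Y$ and $S\subseteq[2q]$ are known to the tester. We identify sets with vectors in $\mathbb F_2^{2q}$, and write $e_t$ for $\{t\}$.

The players' public coins give the tester's coins, the sample points, the choices of $i$, and all addresses $j_t$. The tester does not see the addresses. Alice draws the tables $u_t$, and Bob draws the tables $v_t$.

We give the definitions for Alice. Bob's are the same unless stated otherwise.

An index $t$ is *forced in block $l$* if $j_t=l$ and Alice's bit of its type is 1. A *form* is a pair $(S,\omega)\in\mathbb F_2^{2q}\times\Sigma$, and its value in block $l$ is $\omega+\sum_{t\in S}u_t(l)$. The query above has address $J=w_0+\sum_{t\in S}j_t$ and forms $\phi_l=(S,w^A(l))$. It satisfies $g=1$ exactly when both players' forms $\phi_J$ vanish in block $J$.

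**The state.** The players publicly maintain a set $E$ of *exposed* indices and a subspace $\mathcal K\subseteq\mathbb F_2^{2q}$. For each player and block $l$, they also maintain a subspace $Z_l$ of forms known to vanish in that block. All of these start trivial.

To *expose* $t$, the players announce its type, add $t$ to $E$, and add $e_t$ to $\mathcal K$. Each player for whom $t$ is forced adds $(e_t,0)$ to $Z_{j_t}$. They keep three invariants:

- **(a)** $\mathcal K$ contains the first component of every form in every $Z_l$.
- **(b)** $\mathcal K$ contains no vector of weight 1 or 2 supported outside $E$.
- **(c)** No $Z_l$ contains a form $(R,0)$ with $R$ nonempty and disjoint from $E$.

When (b) fails, they expose the one or two offending indices. When (b) holds and (c) fails, they expose the first index of an offending $R$. We call the latter a *repair step*. A repair step is an *address hit* if the exposed index is forced in the offending block for that player. All ties are broken by a fixed rule.

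**Answering a query.** Each query has two *query steps*, first Alice's and then Bob's. By (c), for each $l$ there is at most one set $R$ disjoint from $E$ with $\phi_l+(R,0)\in Z_l$. Call it $R_l$ if it exists.

Bob is *excused* if $R_J=\{t\}$ with $t$ forced in block $J$. Alice is excused if the same holds for her and, in addition, $R_l=\{t\}$ for at least τ blocks $l$.

The step is a *hit* if $\phi_J$ vanishes, $\phi_J\notin Z_J$, and the player is not excused. It is an *address hit* if $R_J$ exists and consists of indices forced in block $J$. Otherwise it is a *value hit*.

At such a hit, the players add $S$ to $\mathcal K$ and $\phi_J$ to $Z_J$. For an address hit they also expose the first two indices of $R_J$, or its only index. Then they restore the invariants.

After both steps, the answer is 1 if each player's $\phi_J$ lies in that player's $Z_J$. Otherwise it is 0.

**Claim 2.** *A query answered 1 has $g=1$. A query answered 0 has $g=0$ or is close to a sample of type $(1,1)$.*

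*Proof.* The first statement is immediate. For the second, suppose $g=1$. In each query step, the form is then already known, is a hit, or is excused.

An excuse through $t$ requires $S+e_t\in\mathcal K$ by (a), and hence $S\notin\mathcal K$ by (b). So if Alice has a hit, Bob cannot be excused. If Alice is excused and Bob has a hit, then $e_t$ enters $\mathcal K$, so $t$ is exposed and Alice's form becomes known. Thus any hit leads to the answer 1.

Suppose there is no hit and the answer is 0. A known form requires $S\in\mathcal K$, so both players are excused. By (b) they are excused through the same $t$, which has type $(1,1)$. In each block where Alice has $R_l=\{t\}$, the query's table agrees with $u_t$. So the query is close to sample $t$. ∎

### 5.3 Proof of Theorem 2

Let $p=\lceil50\tau q/N\rceil+10$, so that $p\le q$.

We first bound the work caused by $p$ hits. Each hit raises $\dim\mathcal K-|E|$ by at most one. No exposure raises this quantity, and each correction of (b) lowers it.

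Similarly, consider the total dimension of the spaces of forms $(R,0)\in Z_l$ with $R\cap E=\emptyset$. Each hit raises it by at most one. Exposing $t$ either deletes coordinate $t$ from such a space or requires that coordinate to be zero, so it never raises the total. A repair step that is not a hit lowers the total.

Hence, up to the $p$-th hit, there are at most $2p$ repair steps, at most $4q$ steps in all, and at most $6p$ exposures. In particular $\dim\mathcal K\le7p$.

**Claim 3.** *With probability at least $0.99$ there are fewer than $p$ hits.*

*Proof.* Fix the tester's coins, the sample points and the types. A *record* lists the positions and kinds of the first $p$ hits. There are at most $\binom{4q}p2^p$ records.

Given a record and the addresses, we can replay the run without the tables. The replay reads the linear map $S\mapsto\sum_{t\in S}j_t$ only on vectors that it puts into $\mathcal K$. By (b), given the past of the replay, any two unexposed indices have independent uniform addresses.

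Fix a record, and consider a step that it marks as an address hit. For a repair step, a hit has conditional probability at most $1/N$. For a query step, it requires the first two indices of $R_J$, or its only index, to have address $J$. There are two cases.

- The blocks $l$ with $|R_l|\ge2$ contribute probability at most $N\cdot N^{-2}$ in total.
- By (a) and (b), all singleton sets $R_l$ equal one set $\{t\}$. Such a case is unexcused only for Alice, and only if there are fewer than τ such blocks. These contribute at most $(\tau-1)/N$.

So a necessary condition for each address hit has conditional probability at most $\tau/N$. The condition is decided by the addresses read in that step, so these bounds multiply.

Now fix all addresses. The replay then fixes the forms of the value hits. If the record occurs, then for each player and block these forms are linearly independent modulo the forced forms $(e_t,0)$. If their first components are dependent modulo the forced coordinates, the forms cannot all vanish. Otherwise their values are independent and uniform. Each value hit therefore contributes a factor of at most $1/N$.

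A given record thus occurs with probability at most $(\tau/N)^p$. The union bound gives $(8eq\tau/(pN))^p\le2^{-10}$. ∎

**Claim 4.** *The probability that there are fewer than $p$ hits, and that more than $15p$ samples are close to a query answered 1, is at most $0.01$.*

*Proof.* Fix everything except the tables. Fix also one of the at most $(8q+1)^p$ complete records with fewer than $p$ hits. This determines the queries answered 1, all of which have $S\in\mathcal K$. If the record can occur, then $\dim\mathcal K\le7p$.

Choose a set $I$ of $\dim\mathcal K$ coordinates onto which $\mathcal K$ projects bijectively. For each block, restrict $\mathcal K$ to the coordinates that are not forced there for Alice. Extend the remaining part of $I$ to a set onto which this restriction projects bijectively. This adds at most as many coordinates as were removed from $I$. Each index is forced in at most one block, so the union $I^*$ of all these sets has size at most $14p$.

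The tables $u_t$ with $t\notin I^*$ are independent of each other and of all the sums $\sum_{t\in S}u_t$ with $S\in\mathcal K$. By (1), the probability that $p$ of these samples are close to a query answered 1 is at most $(2q^2/(\tau-1)!)^p$. A union bound over records proves the claim. ∎

We now finish the reduction. Between hits, the state does not change and the answers are public. Each player can therefore simulate ahead and announce their next query hit, together with its kind. The earlier announcement is the true next hit. This costs $O(\log q)$ bits per hit, and each exposure costs two bits.

At the end, Alice lists the samples that are close to a query answered 1, and the players exchange the types of these samples. They declare the inputs disjoint exactly when all of the following hold:

- there were fewer than $p$ hits, and the list has at most $15p$ entries;
- no listed sample has type $(1,1)$;
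- the tester accepted.

They stop as soon as either limit is exceeded, so the protocol uses $O(p\log q)$ bits.

**Disjoint inputs.** By Claim 2, all answers agree with $f=g$. By Claims 3 and 4, the players are correct with probability at least $2/3-0.04$.

**Intersecting inputs.** By Claim 2, the answers agree with $f$ unless some query answered 1 is close to a member of $\mathcal B$. If that member was drawn, it appears on Alice's list. The keys of the other members are independent of the run, so by (1) they cause a discrepancy with probability at most $qM/(\tau-1)!<0.01$. By Claim 1, the players err with probability at most $1/3+0.04$.

Fact 5 now gives $(\tau q/N+1)\log q=\Omega(1/\delta)$. Both τ and $\log q$ are $O(\log(1/\delta))$, and $N\ge s^{1/4}/2$. The theorem follows. ∎

## 6 The Lower Bound for Low-Degree Polynomials

The *rank* of $Q\subseteq\mathbb F_2^n$ is the largest number of affinely independent points in $Q$. A random subspace isolates a point of $Q$ using about $\log|Q|$ equations. We show that only the ratio of size to rank matters.

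**Lemma 5.** *If $Q$ is nonempty and $|Q|\le m\cdot\operatorname{rank}Q$, then some affine subspace of codimension at most $\log m+3\log\log(4m)+O(1)$ meets $Q$ in exactly one point.*

*Proof.* Append a coordinate 1 to every point. Rank then becomes linear rank, and affine equations become linear ones. Let $k=\operatorname{rank}Q$.

*Reducing the ratio.* Suppose $|Q|\le L^2k$ with $L=2^b$. We find a linear map π into $\mathbb F_2^b$ such that $Q'=Q\cap\ker\pi$ is nonempty and $|Q'|\le4L\cdot\operatorname{rank}Q'$.

Let $F$ be maximal among the subspaces that are spanned by points of $Q$ and satisfy $|Q\cap F|\le L\dim F$. The zero subspace qualifies.

*Case 1: $\dim F\ge k/2$.* Choose π uniformly subject to vanishing on $F$. Then $\operatorname{rank}Q'\ge k/2$, and $\mathbb E|Q'|\le Lk+|Q|/L\le2Lk$. So some π works.

*Case 2: $\dim F<k/2$.* By maximality, $|Q\cap(x+F)|>L$ for every $x\in Q\setminus F$. Choose more than $k/2$ such points that are independent modulo $F$, and choose π uniformly. The events $\pi(x)=0$ for $x\in Q$ are pairwise independent, each with probability $1/L$. By the second moment method, each chosen coset meets $Q'$ with probability at least $1/2$. Hence $\mathbb E\operatorname{rank}Q'\ge k/4$, while $\mathbb E|Q'|\le Lk$. So some nonempty outcome works.

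*Iterating.* If the ratio is at most $2^a$ for an integer $a\ge6$, take $b=\lceil a/2\rceil$. The new exponent is $a'=b+2$. It satisfies $a'-5\le(a-5)/2$ and $b\le a-a'+3$. After at most $\log a+1$ rounds the ratio is at most 32, and we have used at most $a+3\log a+3$ equations.

*Finishing.* Now let $|Q|\le32\operatorname{rank}Q$. Remove a maximal independent subset of the remaining points, 32 times in succession. The remainder has smaller rank than $Q$, so it does not span some $z\in Q$.

An independent set that does not contain $z$ splits into two parts, neither of which spans $z$. Indeed, if the set spans $z$, split off one element of the expansion of $z$. Thus $Q\setminus\{z\}$ is covered by 65 sets, none of which spans $z$. One equation separates $z$ from each of them. ∎

### 6.1 Proof of Theorem 3

Suppose a tester uses $q\le2^d/\delta$ queries and samples. Let $D$ be uniform on a list of $M=\lceil10(n+1)^d/\delta\rceil$ random points. Mark each member independently with probability $4\delta$. Let $P$ be a uniform polynomial of degree at most $d$.

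The YES function is $P$. The NO function is $P$ with its values flipped at the marked points. By the Chernoff bound and a union bound over the at most $2^{(n+1)^d}$ polynomials, the NO function is δ-far with probability $1-o(1)$ as $n\to\infty$.

Give the tester $q$ samples at the start. With probability $1-o(1)$ they are affinely independent, and no query meets an undrawn member of the list. Fix the samples and the tester's coins. The tester is then a decision tree, and we compare the probabilities of its leaves, as Ben-Sasson et al. [2005] do for linear properties.

Consider a leaf with query set $Q$. Each $x\in Q$ gives an evaluation functional on the polynomials of degree at most $d$. Let $Q_0$ consist of the points that occur in a linear dependency among these functionals.

Every dependency is supported on $Q_0$. So no polynomial of degree at most $d$ is nonzero at exactly one point of $Q_0$. The indicator of an affine subspace has degree equal to its codimension, so Lemma 5 gives

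$$\operatorname{rank}Q_0=O(qd^3/2^d).$$

This also bounds the number of samples in $Q_0$. Hence, with probability $1-O(\delta qd^3/2^d)$, none of them is marked.

In that event, the flips restricted to $Q$ agree with a polynomial of degree at most $d$. Since $P$ is uniform, the leaf is then reached with the same probability as in the YES case. Summing over accepting leaves, the distinguishing advantage is $O(\delta qd^3/2^d)+o(1)$. It must be at least $1/3-o(1)$, so $q=\Omega(2^d/(d^3\delta))$. ∎

## 7 Conclusion

Self-correction can be amortized by a polynomial factor for Boolean Fourier-sparse functions, and for bounded ones at constant accuracy. It cannot be amortized completely. For low-degree polynomials over $\mathbb F_2$, it can hardly be amortized at all. Three questions remain.

**The exponent.** We have not determined the exact cost for Fourier sparsity. For Boolean functions and $\delta=s^{-c}$ with fixed $c\ge1$, the total cost multiplied by δ lies between $s^{1/4}$ and $s^{2/3}$, up to logarithmic factors.

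**Unbounded functions.** Theorem 1 uses a bound on $\|f\|_\infty$. If only the $\ell_2$ norm is bounded, evaluating $g$ at each sample by Lemma 1 gives $\widetilde O(s/\delta)$ queries. We do not know a sublinear cost per sample in that setting.

**Running time.** Our bounds concern queries. The tester searches through all translates, which takes time exponential in the Fourier dimension.

## Appendix

### Proof of Lemma 1

Let $h=\lceil2\log s\rceil+7$. Choose a uniform linear map $H:\mathbb F_2^h\to\mathbb F_2^n$, and take $T$ from Fact 2. For each $x$, at most one $s$-sparse function on $\mathbb F_2^h$ agrees with $t\mapsto f(x+Ht)$ on $T$. Call it $f^x$ when it exists.

Reject if $f^0$ does not exist. Otherwise write its Fourier expansion as $f^0=\sum_{j\le s'}c_j\chi_{b_j}$. If $f^x=\sum_jc_j\psi_j\chi_{b_j}$ for a sign vector ψ, define $\Phi(x)=\psi$. Otherwise let $\Phi(x)$ be the all-ones vector. One value of Φ costs $|T|=\widetilde O(s)$ queries, and their positions do not depend on any answers.

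Test $\Phi(x+y)=\Phi(x)\Phi(y)$ on 100 random pairs, and reject if any pair fails. If a pair fails with probability above $1/20$, the test rejects with probability $0.99$. Otherwise Fact 1 gives a homomorphism Ψ. For every $x$ and uniform $y$, we have $\Psi(x)=\Phi(x+y)\Phi(y)$ with probability at least $0.8$. A majority vote over $O(\log(1/\beta))$ trials proves soundness.

Now let $f=\sum_j\widehat f(\alpha_j)\chi_{\alpha_j}$ be $s$-sparse. The frequencies $H^{\mathsf T}\alpha_j$ are distinct, except with probability $\binom s22^{-h}<0.01$. When they are distinct, $c_j=\widehat f(\alpha_j)$ and $\Phi_j=\chi_{\alpha_j}$ everywhere. This proves completeness. ∎

### Proof of Lemma 2

The following claim extends the dimension bound of Chakraborty et al. [2021] from Boolean functions to three-valued ones. The strengthening of Fact 4 at the start of its proof is theirs.

**Claim 5.** *Let $h:\mathbb F_2^n\to\{-1,0,1\}$ be $s$-sparse. Suppose that the indicators of $\{h=1\}$ and $\{h=-1\}$ have $\mathbb F_2$-degree at most $2\log s$. Then $h$ has Fourier dimension $O(\sqrt s\,\|h\|_2\log s)$.*

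*Proof.* Let $P$ be a polynomial with $\Pr[P=1]=\rho\in(0,1/4]$. Apply Fact 4 to the sum of $t=\lfloor1/(4\rho)\rfloor$ copies of $P$ on disjoint variables. Each frequency of $B$ appears $t$ times, with its coefficient multiplied by $(1-2\rho)^{t-1}\ge1/2$. So the bound of Fact 4 for $P$ improves to $O(\rho\deg P)$.

By complementation, and by Fact 4 itself in the remaining range, the bound is always $O(\deg P)$ times the variance of the indicator of $\{P=1\}$. Both level-set indicators of $h$ have variance at most that of $h$, because they are 1-Lipschitz functions of $h$. Hence

$$\sum_{\beta\in B}|\widehat h(\beta)|\le L\operatorname{Var}h,\qquad L=O(\log s).$$

The same inequality holds for every restriction of $h$ to an affine subspace.

For a subspace $F$ of frequencies, put $V(F)=\sum_{\alpha\notin F}\widehat h(\alpha)^2$. This is the average variance of $h$ on the cosets of $F^\perp$. Averaging over these cosets gives

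$$\sum_{\beta\in B}|\widehat h(\beta)|\le L\,V(F)\qquad\text{whenever $B$ is independent modulo $F$.}\tag{2}$$

Suppose $V=V(F)>0$. Applying (2) to singletons gives $V\le sL^2V^2$, so $L\sqrt{sV}\ge1$. Let $t=\lceil2L\sqrt{sV}\rceil\le3L\sqrt{sV}$.

Enlarge $F$ up to $t$ times, each time by the frequency of largest absolute coefficient outside the current subspace. Stop early if the spectrum is exhausted. By (2), every remaining coefficient is at most $LV/t$ in absolute value. So the new value of $V$ is at most $s(LV/t)^2\le V/4$.

Start from $F=\{0\}$ and repeat until $V=0$. The dimensions added are bounded by a geometric series with sum at most $6L\sqrt s\,\|h\|_2$. ∎

By Fact 3, the claim applies to $h=g$. This gives the first assertion of the lemma.

The claim also applies to $h=(g-g_v)/2$, for which $\|h\|_2^2=\Pr[g\ne g_v]$. The spectrum of this function is

$$X_v=\{\alpha\in\operatorname{spec}(g):\langle\alpha,v\rangle=1\},$$

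and $X_v$ determines $g_v$. Let $B$ be a maximal independent subset of $X_v$. Then $X_v$ consists exactly of the members of $\operatorname{spec}(g)$ that are sums of an odd number of elements of $B$. So $B$ determines $g_v$.

If $\Pr[g\ne g_v]\le\gamma$, the claim gives $|B|\le b$ for some $b=O(\sqrt{\gamma s}\log s)$. There are at most $(s+1)^b$ such sets. ∎

### Proof of Lemma 3

**Boolean functions.** Output any translate of $g$ that is consistent with the observed values. Let $\gamma_i=2^i\gamma$ for $i\ge0$. By Lemma 2, applied to $g_z$, the probability that some translate at distance in $(\gamma_i,2\gamma_i]$ from $g_z$ is consistent is at most

$$\exp\big(O(\sqrt{\gamma_is}\log^2s)-m_1\gamma_i\big).$$

Take $m_1=\lceil C\sqrt{s/\gamma}\log^2s\rceil$ with $C$ large. The bound is then at most $\exp(-\tfrac C2\sqrt{\gamma_is}\log^2s)$. Since $\gamma s\ge1$, these terms sum to less than $0.05$. Outside this event, $\|g_z-h\|_2^2\le4\gamma$.

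**Bounded functions.** We use a Riesz-product argument of the kind familiar from the theory of Sidon sets. Let $B$ be independent, and let $\sigma_\beta$ be the sign of $\widehat g(\beta)$. Define

$$\varphi(\theta)=\mathbb E\Big[g\prod_{\beta\in B}(1+\theta\sigma_\beta\chi_\beta)\Big].$$

For $|\theta|\le1$ the product is a probability density, so $|\varphi(\theta)|\le1$. The coefficients of the polynomial φ have absolute sum at most $\|\widehat g\|_1\le\sqrt s$. Its truncation to degree $\lceil\log s\rceil$ is therefore bounded by 2 on $[-1/2,1/2]$. Bernstein's inequality for the derivative at the midpoint gives

$$\sum_{\beta\in B}|\widehat g(\beta)|=\varphi'(0)\le L:=4\lceil\log s\rceil.$$

Build a subspace $F$ from up to $t=\lceil L\sqrt{s/\gamma}\rceil$ frequencies, chosen greedily as in Claim 5. Every coefficient outside $F$ is at most $L/t$ in absolute value.

Let $g^F$ be the average of $g$ over the cosets of $F^\perp$. Then $\|g-g^F\|_2^2\le\gamma$ and $|g^F|\le1$. The function $g^F$ has at most $2^t$ translates, each with spectrum inside that of $g$. Output the translate with the least empirical squared error.

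Squared errors lie in $[0,4]$. Take $m_1=O(t/\gamma)$ with a large constant. By the multiplicative Chernoff bound and a union bound, both of the following hold with probability $0.95$:

- the translate by $z$ has empirical error at most $2\gamma$;
- every translate with true error above $8\gamma$ has empirical error above $4\gamma$.

The output then has error at most $8\gamma$. ∎
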